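# Variable roles in model-based clustering: The optimal sample size for separated diagonal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRUW model of Maugis, Celeux and Martin-Magniette classifies the variables of a Gaussian mixture as relevant, redundant or independent. We determine, up to constant factors, how many observations are needed to recover these roles exactly. We consider diagonal mixtures with a fixed number of well separated clusters, bounded eigenvalues and fixed margins in the identifiability conditions. Suppose that the number of relevant variables is of order $s$, that there are $Q$ variables in all, and that the regression coefficients are bounded by $b$, where $2s\le Q\le e^s$ and $3/\sqrt s\le b\le 1$. The optimal sample size is then
$$\sqrt{s\ln Q}+b^2s\ln s .$$
Thus sparse redundancy is the hardest case, whereas dense redundancy can be resolved with far fewer observations than relevant variables. The lower bound holds even for spherical forms and known cluster labels. The upper bound is attained without labels, by a procedure whose running time may be exponential. On the same class, the BIC criterion can fail up to a sample size of order $s\ln s$, for every $b$.

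**Keywords:** variable roles, Gaussian mixtures, linear regression, minimax lower bound, BIC.

## 1 Introduction

In clustering with Gaussian mixtures, a variable may differ between clusters and still carry no information beyond that of the other variables. Variable selection models have gradually taken this into account. Law et al. (2004) treat the discarded variables as independent of the selected ones. Raftery and Dean (2006) regress them on all the selected variables, and Maugis et al. (2009a) on a subset. The SRUW model of Maugis et al. (2009b) lets redundant and independent variables coexist. It comes with an identifiability theorem and with a consistency theorem for a BIC criterion in fixed dimension. Celeux et al. (2019) give a faster regularized procedure, and Ho et al. (2025) extend the consistency statements to that procedure and to missing data.

We ask how small the sample size can be in such a consistency theorem, whatever the criterion. The closest results concern sparse discriminant directions. With known labels, Kolar and Liu (2015) recover $s$ relevant variables among $Q$ from about $s\ln Q$ observations, and prove optimality in certain regimes. Unsupervised versions are studied by Azizyan et al. (2015), Verzelen and Arias-Castro (2017) and Cai et al. (2019). To our knowledge, the available guarantees that allow correlated redundant variables all need at least of order $s$ observations. This seems natural, since a redundant variable may have $s$ regression coefficients.

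The following example shows that counting coefficients is misleading. Let $z$ be the cluster label and let $x_j=z+\xi_j$, $1\le j\le s$, be the relevant variables, with independent standard Gaussian noises. Append the redundant variables
$$\tilde x_j=\tfrac12x_j+\tfrac12\bar x+\tfrac{\sqrt3}{2}\varepsilon_j ,$$
where $\bar x$ is the average of half of the $x_j$. Since $\bar x$ is very close to $z$, exchanging $x_j$ and $\tilde x_j$ hardly changes the distribution. It turns out that of order $s\ln s$ observations are needed to find the roles. Now replace $x_j$, in the definition of $\tilde x_j$, by the $j$th coordinate of $xH$, where $H$ is an unknown orthogonal matrix with entries $\pm s^{-1/2}$. The regressions are much more complex, yet of order $\sqrt{s\ln s}$ observations suffice.

We prove matching lower and upper bounds over the whole range between these two cases, for the class of separated diagonal mixtures defined below. A square-root sample size is known for a simpler task: testing or estimating the variance explained by a *given* set of independent regressors (Verzelen and Villers, 2010; Dicker, 2014; Kong and Valiant, 2018). Here the regressors must be found among exponentially many sets. The main step is to show that dense regressions leave few plausible sets, so that Fisher's criterion can choose among them from a small sample.

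Section 2 defines the model class and Section 3 the criterion. Section 4 contains the two main theorems. The complete procedure is given in Section 5. Section 6 compares the result with the BIC and with non-diagonal mixtures, and Section 7 discusses its scope.

## 2 The model class

Vectors are row vectors, $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. We observe $n$ independent copies of $y\in\mathbb R^Q$. A variable partition $\mathbf V=(S,R,U,W)$ splits the variables into the relevant set $S$, the redundant set $U$ and the independent set $W$, and specifies the regressors $R\subseteq S$.

The hidden label $z$ equals $k\in\{1,\dots,K\}$ with probability $p_k$, and
$$y^S\mid z=k\ \sim\ \mathcal N(\mu_k,\Sigma_k),\qquad y^U=a+y^R\beta+\varepsilon,\qquad y^W\sim\mathcal N(\gamma,\tau).$$
Here $\varepsilon\sim\mathcal N(0,\Omega)$, the matrix $\tau$ is diagonal, and $(z,y^S)$, $\varepsilon$ and $y^W$ are independent. Given $z=k$, the whole vector $y$ is Gaussian, with mean $\nu_k$ and variance matrix $\Gamma_k$.

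Fix $K\ge2$ and $\Lambda\ge\max(K,12)$. Let $\mathcal H=\mathcal H(s,Q,b)$ be the set of these distributions for which **the matrices $\Sigma_k$ are diagonal** and the following conditions hold.

- **(A1)** For all $k$, $p_k\ge1/\Lambda$ and the eigenvalues of $\Gamma_k$ lie in $[1/\Lambda,\Lambda]$.
- **(A2)** $|S|\le s$. For all $j\in S$, $1/\Lambda\le\max_{k,l}|\mu_{kj}-\mu_{lj}|\le\Lambda$. For all $k\ne l$, $\|\mu_k-\mu_l\|^2\ge s/\Lambda$.
- **(A3)** Every row and every column of $\beta$ has norm at least $1/\Lambda$.
- **(A4)** Every entry of $\beta$ is at most $b$ in absolute value.

Conditions (A2) and (A3) strengthen the identifiability conditions on the roles in Maugis et al. (2009b, Theorem 1). No particular form is imposed on $\Omega$. We write $\mathcal H_0\subset\mathcal H$ for the subfamily with equal proportions, equal spherical $\Sigma_k$, and spherical $\Omega$ and $\tau$. These are the forms $[pLI]$, $[LI]$ and $[LI]$.

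Throughout,
$$2s\le Q\le e^s,\qquad 3/\sqrt s\le b\le1. \tag{1}$$
Limits are taken as $s\to\infty$, uniformly under (1). The letters $c$ and $C$ denote positive constants that depend only on $(K,\Lambda)$ and may change from line to line.

## 3 Selection criterion

Complete $\beta$ with zero rows on $S\setminus R$. Put $\Gamma=\Gamma_1$ and $d_k=\nu_k-\nu_1$. Then $\Gamma_{ju}=\Gamma_{jj}\beta_{ju}$ for $j\in S$ and $u\in U$, and $d_k^U=d_k^S\beta$. The criterion combines two consequences of these identities.

**Links between variables.** Let $L_{ij}=\Gamma_{ij}^2$ for $i\ne j$ and $L_{jj}=0$. Write $L(j,A)=\sum_{i\in A}L_{ij}$ and $\kappa=\Lambda^{-4}$. By (A1) and (A3),
$$\begin{aligned}L(j,S)&=0\ \text{ on }S\cup W,& L(j,S)&\ge\kappa\ \text{ on }U,\\ L(j,U)&=0\ \text{ on }S\setminus R,& L(j,U)&\ge\kappa\ \text{ on }R.\end{aligned}\tag{2}$$

**Discriminant directions.** Let $w_{kj}=d_{kj}/\Gamma_{jj}$ and $w_{k,A}=w_k\circ\mathbf 1_A$. Then
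$$w_{k,S}\,\Gamma=d_k. \tag{3}$$
Hence $w_{k,S}$ maximizes $w\mapsto2\langle w,d_k\rangle-w\Gamma w'$, which is a form of Fisher's criterion.

Section 5 defines estimators $\hat L,\hat d_k,\hat w_k,\hat\Gamma$ and a screened set of variables $T'$. The *candidates* are the sets that behave as $S$ does in (2):
$$\mathcal F=\Big\{A\subseteq T':\ \hat L(j,A)\le\tfrac\kappa3\ \text{ for }j\in A,\quad\hat L(j,A)\ge\tfrac{2\kappa}3\ \text{ for }j\in T'\setminus A\Big\}.\tag{4}$$
The selected set $\hat S$ maximizes, over $A\in\mathcal F$,
$$\operatorname{crit}(A)=\sum_{k=2}^K\Big\{2\langle\hat w_{k,A},\hat d_k\rangle-\hat w_{k,A}\hat\Gamma\hat w_{k,A}'\Big\}.\tag{5}$$
No regression coefficient is estimated.

## 4 Theoretical properties

Recovering the relevant set and recovering the whole partition have different costs. Define
$$n_S=\sqrt{s\ln s}+b^2s\ln s+\ln Q,\qquad n_{\mathbf V}=\sqrt{s\ln Q}+b^2s\ln s.\tag{6}$$
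Under (1), $n_S\le2n_{\mathbf V}$.

### 4.1 Lower bound

**Theorem 1.** *Assume (1). There is $c>0$ such that the following holds for all estimators, including those that use the labels.*

1. *If $n\le c\,n_S$, then $\inf_{h\in\mathcal H_0}P_h(\hat S=S)\to0$.*
2. *If $n\le c\,n_{\mathbf V}$, then $\inf_{h\in\mathcal H_0}P_h(\hat{\mathbf V}=\mathbf V)\to0$.*

*Proof.* Let $P_1,\dots,P_M$ be laws of the labelled sample. Suppose that each is a mixture of model laws sharing one correct answer, and that the $M$ answers are distinct. Let $E_i$ be the event that the estimator returns the $i$th answer. If a reference law $P_0$ satisfies $\mathbb E_0(dP_i/dP_0)^2\le\chi$ for all $i$, the Cauchy–Schwarz inequality gives
$$\frac1M\sum_iP_i(E_i)\le\frac1M\sum_i\sqrt{\chi P_0(E_i)}\le\sqrt{\chi/M}.$$
It therefore suffices to construct families with $\chi/M\to0$. We only need to treat the largest term of $n_S$ or of $n_{\mathbf V}$.

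*The base distribution.* Let $q$ be the smallest power of 4 with $q\ge\max(4,b^{-2})$. Then $q\le4b^{-2}\le s/2$. Put
$$B=\lfloor s/(2q)\rfloor,\qquad s_0=Bq\in[s/4,s/2],\qquad s_1=\lceil B/2\rceil q\ge s_0/2 .$$
Let $J_4$ be the $4\times4$ matrix of ones, and let $H_0$ be the Kronecker power of $J_4/2-I_4$ of size $q$. It is symmetric and orthogonal, its entries are $\pm q^{-1/2}$, and $\mathbf 1H_0=\mathbf 1$. Let $H$ be block diagonal with $B$ blocks $H_0$. Let $g\in\mathbb R^{s_0}$ equal $1/s_1$ on the first $s_1$ coordinates and zero elsewhere.

Take $z$ uniform on $\{1,\dots,K\}$ and independent standard Gaussian vectors $\xi,\varepsilon\in\mathbb R^{s_0}$. The relevant and redundant variables are
$$x=z\mathbf 1+\xi,\qquad\tilde x=\tfrac12xH+\tfrac12\langle x,g\rangle\mathbf 1+\tfrac{\sqrt3}2\varepsilon.\tag{7}$$
The remaining $Q-2s_0\ge Q/2$ variables, called *spare*, are independent standard Gaussians. Note that $\langle x,g\rangle=z+\zeta$, where $\zeta=\langle\xi,g\rangle\sim\mathcal N(0,1/s_1)$.

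The regression matrix is $\beta=(H+g'\mathbf 1)/2$. Its entries are at most $q^{-1/2}\le b$ in absolute value. Its rows and columns have norm $1/2+O(s^{-1/2})$, and $\|\beta\|\le(1+\sqrt2)/2$.

In all the modifications below, $\|\beta\|\le2$. The matrix $\left(\begin{smallmatrix}I&\beta\\0&I\end{smallmatrix}\right)$ and its inverse then have norm at most 3, so the eigenvalues of $\Gamma$ lie in $[1/12,9]$. Moreover, there will be between $s/4$ and $s$ relevant variables, all with conditional mean $z$. Thus (A1) and (A2) always hold, and the base distribution belongs to $\mathcal H_0$ for large $s$.

*The term $b^2s\ln s$.* If this term is the largest, then $b^2s\ge s^{1/3}$ for large $s$. There are $M=\lfloor B/2\rfloor\ge s^{1/4}$ blocks outside the support of $g$. For each such block $i$, define $P_i$ by exchanging block $i$ of $x$ with block $i$ of $\tilde x$. This permutes the variables, so it gives elements of $\mathcal H_0$ with distinct relevant sets. The reference is the base distribution.

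The label and the unexchanged variables have the same law in both cases. Given them, the two blocks are Gaussian with the same variance matrix
$$\begin{pmatrix}I&H_0/2\\H_0/2&I\end{pmatrix}.$$
The two conditional means differ by $\frac\zeta2(\mathbf 1,-\mathbf 1)$, an eigenvector with eigenvalue $1/2$. Their squared Mahalanobis distance is therefore $q\zeta^2$, and
$$\chi=\big(\mathbb E\,e^{q\zeta^2}\big)^n=(1-2q/s_1)^{-n/2}\le\exp\{64n/(b^2s)\}.$$
Hence $\chi/M\to0$ when $n\le c\,b^2s\ln s$ with $c$ small.

*The square-root terms.* Here we insert into (7) the classical random-sign prior for testing a regression (see Verzelen and Villers, 2010). Let $\delta\in\{0,1\}$. Choose $M$ spare variables, with $M=Q-2s_0$ if $\delta=0$ and $M=\lfloor s/2\rfloor$ if $\delta=1$. The reference is obtained by adding $\delta z$ to each of them.

For $\sigma\in\{-1,1\}^{s_0/2}$, put
$$e_\sigma=s_0^{-1/2}(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots),\qquad f_\sigma=2\delta g+\sqrt{1-4\delta/s_1}\;e_\sigma.$$
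Since $e_\sigma$ is orthogonal to $g$ and to $\mathbf 1$, we have $\|f_\sigma\|=1$ and $\langle f_\sigma,\mathbf 1\rangle=2\delta$. Replace the $i$th chosen variable by the redundant variable
$$\tfrac12\langle x,f_\sigma\rangle+\tfrac{\sqrt3}2\varepsilon_0=\delta z+\tfrac12\langle\xi,f_\sigma\rangle+\tfrac{\sqrt3}2\varepsilon_0,$$
where $\varepsilon_0$ is a new standard Gaussian variable. The new column of $\beta$ has norm $1/2$ and entries bounded by $8/s+1/\sqrt s\le b$. The distribution is therefore in $\mathcal H_0$.

Let $P_i$ be the average over $\sigma$ of the resulting sample laws. The $M$ partitions are distinct, and for $\delta=1$ so are the relevant sets.

For one observation, Mehler's formula gives the likelihood ratio as
$$\sum_{j\ge0}2^{-j}\mathrm h_j(\langle\xi,f_\sigma\rangle)\,\mathrm h_j(y_0-\delta z).$$
Here $y_0$ is the modified variable and the $\mathrm h_j$ are the orthonormal Hermite polynomials. Under the reference, the inner product of two such ratios is
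$$\big(1-\langle f_\sigma,f_{\sigma'}\rangle/4\big)^{-1}\le\exp\{2/s_1+|\langle e_\sigma,e_{\sigma'}\rangle|/2\}.$$
For independent uniform $\sigma,\sigma'$, the quantity $\langle e_\sigma,e_{\sigma'}\rangle$ is an average of $s_0/2$ independent signs. Consequently
$$\chi\le2\exp\{2n/s_1+n^2/(4s_0)\}\le2\exp(17n^2/s).$$
The case $\delta=0$ gives the term $\sqrt{s\ln Q}$ for $\mathbf V$. The case $\delta=1$ gives the term $\sqrt{s\ln s}$ for $S$.

*The term $\ln Q$.* In the base distribution, add $z$ to one spare variable, which becomes relevant. This gives $M\ge Q/2$ distinct relevant sets, with $\chi=(\mathbb E\,e^{z^2})^n\le e^{K^2n}$. ∎

### 4.2 Consistency at the optimal sample size

**Theorem 2.** *Assume (1). There are constants $\eta>0$ and $C_0$, depending only on $(K,\Lambda)$, for which the procedure of Section 5 has the following properties.*

1. *If $n\ge C_0n_S$, then $\inf_{h\in\mathcal H}P_h(\hat S=S)\to1$.*
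2. *If $n\ge C_0n_{\mathbf V}$, then $\inf_{h\in\mathcal H}P_h(\hat{\mathbf V}=\mathbf V)\to1$.*

*The procedure uses $K$, $\Lambda$ and $s$. It uses neither $b$ nor the labels.*

The proof is in Appendix A. By Theorems 1 and 2, both quantities in (6) are optimal on every class between $\mathcal H_0$ and $\mathcal H$.

For instance, let $Q$ be polynomial in $s$ and $b^2=s^{-\alpha}$ with $0\le\alpha<1$. The optimal size is $s^{1-\alpha}\ln s$ for $\alpha\le1/2$, and $\sqrt{s\ln s}$ for $\alpha>1/2$.

For very large $Q$, separating redundant from independent variables can be the most expensive part. With $b=3/\sqrt s$ and $\ln Q\asymp\sqrt s$, we get $n_S\asymp\sqrt{s\ln s}$ but $n_{\mathbf V}\asymp s^{3/4}$.

## 5 The variable selection procedure

### 5.1 The steps of the procedure

If $n>s^3$, keep $s^3$ observations and redefine $n$ accordingly. Put
$$N=\lfloor n/(50\Lambda)\rfloor,\qquad\lambda^2=\eta^2N/(s\ln s).$$
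Up to translation, the marginal laws allowed for a relevant variable form a compact family of mixtures. None is Gaussian, because finite Gaussian mixtures are identifiable. Since weak limits of Gaussian laws are Gaussian or degenerate, this family is at Kolmogorov distance at least some $\epsilon_0=\epsilon_0(K,\Lambda)>0$ from the set of Gaussian laws.

- **Screening.** Use the first $\lfloor n/2\rfloor$ observations. Let $T$ be the set of variables whose empirical law is at Kolmogorov distance more than $\epsilon_0/2$ from the set of Gaussian laws.

- **Clustering.** Among the remaining observations, put $i$ and $i'$ together if
$$\langle y_i^T-y_{i'}^T,\ y_l^T-y_{l'}^T\rangle\le s/(2\Lambda)\quad\text{for all distinct }l,l'\notin\{i,i'\}.$$
This rule is in the spirit of Bunea et al. (2020). Number the clusters by order of first appearance.

- **Estimation.** Split $10N$ observations of cluster 1 into five groups of $N$ pairs. In each group, form the second moment matrix of the vectors $(y_i-y_{i'})/\sqrt2$. This gives $\hat\Gamma^{(1)},\dots,\hat\Gamma^{(5)}$. Let $\hat\nu_k$ be the average of $N$ further observations of cluster $k$. Put
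$$\hat d_k=\hat\nu_k-\hat\nu_1,\qquad\hat w_{kj}=\hat d_{kj}/\hat\Gamma^{(1)}_{jj},\qquad\hat L_{ij}=\hat\Gamma^{(1)}_{ij}\hat\Gamma^{(2)}_{ij}\mathbf 1_{i\ne j},\qquad\hat\Gamma=\hat\Gamma^{(5)}.$$

- **Pruning.** Put $\hat F_j=\sum_{i\in T\setminus\{j\}}\prod_{l=1}^4\hat\Gamma^{(l)}_{ij}$ and
$$T'=\Big\{j\in T:\ \hat F_j\le\lambda^2,\quad\tfrac1{4\Lambda}\le\max_k|\hat d_{kj}|\le2\Lambda\Big\}.$$

- **Selection.** Compute $\hat S$ from (4) and (5). Then put
$$\hat U=\{j\notin\hat S:\hat L(j,\hat S)>\kappa/2\},\qquad\hat R=\{j\in\hat S:\hat L(j,\hat U)>\kappa/2\},\qquad\hat W=(\hat S\cup\hat U)^c.$$

The output is arbitrary if the clustering step does not give $K$ classes of size at least $11N$, or if $\mathcal F$ is empty.

### 5.2 Listing the candidates

Let $D$ be the sum of $\Gamma_{ij}^4$ over distinct $i,j\in T'$.

**Proposition 1.** *In the setting of Theorem 2, with probability tending to one, $\mathcal F$ can be listed using one eigendecomposition and $s^{C(1+D)}$ arithmetic operations. Moreover $D\ln s\le Cn$.*

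*Proof.* We use (8) and (11) of Appendix A, with all matrices restricted to $T'$. They give $\|\hat L-L\|\le\kappa/32$ and $D\le4\lambda^2|T'|\le Cn/\ln s$. Also $\|L\|\le\Lambda^2$, since the row sums of $L$ are at most $\Lambda^2$.

Write $\hat L=\hat L_++\hat L_0$, where $\hat L_+$ collects the eigenvalues of modulus larger than $\kappa/16$. The squared Frobenius norm of $L$ is $D$, so Weyl's inequality gives $\operatorname{rank}\hat L_+\le CD$. Hence a grid with $s^{C(1+D)}$ points approximates every vector $\mathbf 1_A\hat L_+$ within $\kappa/24$.

For each grid point $v$, start from $x=0$ and iterate the coordinatewise map
$$x\mapsto\mathbf 1\{v+x\hat L_0<\kappa/2\}.$$
Suppose that $v$ approximates $\mathbf 1_A\hat L_+$ for some $A\in\mathcal F$. By (4), the new vector can differ from $\mathbf 1_A$ at $j$ only if $|((x-\mathbf 1_A)\hat L_0)_j|\ge\kappa/8$. Since $\|\hat L_0\|\le\kappa/16$, each iteration divides the number of wrong coordinates by at least four. After $C\ln s$ iterations, $x=\mathbf 1_A$. It remains to check (4) for each output. ∎

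The search is therefore polynomial when $D$ is bounded, as for the base distribution (7) with $b=3/\sqrt s$.

## 6 Two comparisons

### 6.1 The BIC criterion

The SRUW model was introduced to reduce overpenalization. The next result shows that some remains. We take $n\ge s+2$ so that the regressions cannot interpolate the data.

**Proposition 2.** *Assume (1) and $s+2\le n\le c\,s\ln s$, with $c$ small. Under the base distribution (7), with the true $K$ and the true forms, the BIC criterion of Maugis et al. (2009b) prefers $(S,\emptyset,\emptyset,S^c)$ to the true partition with probability tending to one.*

*Proof.* The mixture term is common to the two partitions. Under the true one, let $\hat\omega^2$ and $\hat\sigma^2$ be the estimated variances on $U$ and $W$. Evaluate the likelihood of the other partition at variance $\hat\sigma^2$, the empirical mean on $W$, and mean zero on $U$. This shows that twice the loglikelihood gain of the true partition is at most
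$$ns_0\ln(\hat\sigma^2/\hat\omega^2)+\hat\sigma^{-2}\sum_i\|y_i^U\|^2 .$$
Now $\hat\sigma^2\to1$ in probability, and $\frac43ns_0\hat\omega^2$ is chi-squared with $s_0(n-s_0-1)\ge ns_0/2$ degrees of freedom. The gain is thus at most $Cns_0$ with probability tending to one. The additional penalty of the true partition is $(s_0^2+1)\ln n\ge s_0s(\ln s)/4$, which is larger. ∎

### 6.2 Non-diagonal mixtures

The diagonal assumption cannot be removed from Theorem 2.

**Proposition 3.** *Assume (1). Replace the diagonal form by a common general variance matrix on $S$ (form $[pLC]$), and keep (A1)–(A4). If $n\le c\,s\ln s$ with $c$ small, the worst-case probability of recovering $S$ tends to zero for every estimator, even with known labels.*

*Proof.* In (7), replace $\langle x,g\rangle$ by $z$ in the definition of one variable $\tilde x_u$. Up to an additive constant, the log-odds between clusters $k$ and $l$ become
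$$(k-l)\Big\{\langle x,\mathbf 1\rangle+\tfrac23\big(\tilde x_u-\tfrac12(xH)_u\big)\Big\}.$$
Inside the braces, $\tilde x_u$ and all the $x_j$ have coefficients at least $2/3$. These variables form the relevant set, and their mixture has form $[pLC]$. The matrix $\beta$ loses one column, which leaves row norms at least $\sqrt{3/16}-o(1)$. The other conditions are checked as in Theorem 1.

This gives $M=s_0$ distinct relevant sets. With the base distribution as reference, the conditional mean of $\tilde x_u$ changes by $\zeta/2$ and its conditional variance is $3/4$. Hence $\chi=(\mathbb E\,e^{\zeta^2/3})^n\le e^{8n/s}$, and $\chi/M\to0$. ∎

## 7 Discussion

On the class $\mathcal H$, consistent selection of the roles is possible down to the sample size $\sqrt{s\ln Q}+b^2s\ln s$, and no further. The difficulty is governed by the size of the regression coefficients rather than by their number. Large coefficients allow small groups of relevant and redundant variables to exchange roles almost invisibly. Small coefficients force any such exchange to involve many variables. Proposition 3 shows that this gain depends on the parsimonious mixture form.

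The result has several limits. The clusters are strongly separated, and the margins do not shrink with $s$. Conditions (A1) and (A3) force $|U|=O(s)$. The constants are not sharp, and the procedure is designed for the proof rather than for practice. We do not know whether the optimal size can be attained in polynomial time for all $b$.

## A Proof of the consistency theorem

We use the scalar Bernstein inequality and Gaussian concentration (see Vershynin, 2018), together with the following results.

- **Sudakov–Fernique inequality** (Vershynin, 2018). If two centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
- **Matrix deviation inequality** (Liaw et al., 2017, Theorem 1.4). Let $G_0$ have $N$ independent standard Gaussian rows, let $\mathcal V$ be a bounded set, and let $g$ be standard Gaussian. With probability at least $1-e^{-t}$,
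$$\sup_{v\in\mathcal V}\big|\|G_0v'\|-\sqrt N\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle+\sqrt t\,\sup_{v\in\mathcal V}\|v\|\Big).$$
- **Matrix Bernstein inequality** (Tropp, 2012). Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le B$ and $\|\sum\mathbb EX_i^2\|\le v$. Then $P(\|\sum X_i\|\ge t)\le2d\exp\{-t^2/(2v+2Bt/3)\}$.

Below, $c$ and $C$ do not depend on $\eta$ or $C_0$. We choose $\eta\le1/(4\Lambda)$ small, and then $C_0$ large. In particular, $\sqrt{s\ln s}\le N\le s^3$. The abbreviation "w.h.p." means with probability tending to one, uniformly over $\mathcal H$.

*Proof of Theorem 2.*

**Step 1: Screening and clustering.** Since $\beta=\Gamma_{SS}^{-1}\Gamma_{SU}$, we have $\|\beta\|\le\Lambda^2$. Summing the squared column norms and using (A3) gives $|U|\le\Lambda^6s$. Also $\|\nu_k-\nu_l\|\le C\sqrt s$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical marginals are at distance less than $\epsilon_0/2$ from the true ones, except with probability $2Qe^{-cn}$. Hence w.h.p. $S\subseteq T\subseteq S\cup U$, and so $|T|\le Cs$. We condition on such a $T$.

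For distinct $i,i',l,l'$, the statistic of the clustering step equals
$$\langle\nu_{z_i}^T-\nu_{z_{i'}}^T,\ \nu_{z_l}^T-\nu_{z_{l'}}^T\rangle$$
plus three error terms. Given the labels, two of them are centered Gaussian with variance at most $Cs$. The third is the inner product of two independent centered Gaussian vectors of dimension at most $Cs$, whose variance matrices have bounded norm. The total error is therefore less than $s/(2\Lambda)$ in absolute value, except with probability $Ce^{-cs}$. There are at most $s^{12}$ quadruples, so w.h.p. this holds for all of them.

W.h.p. each cluster also has at least $n/(4\Lambda)\ge11N$ members in the second half of the sample. The displayed term vanishes if $z_i=z_{i'}$. Otherwise it is at least $s/\Lambda$ when $(z_l,z_{l'})=(z_i,z_{i'})$. Thus w.h.p. the clusters are recovered exactly.

It now suffices to study the procedure run with the true labels, since w.h.p. the two procedures coincide. We condition on these labels. The $\hat\Gamma^{(l)}$ and the $\hat\nu_k$ are then independent, and each $\hat\Gamma^{(l)}$ is built from $N$ independent $\mathcal N(0,\Gamma)$ vectors.

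**Step 2: Preliminary estimates.** By Lemma 2 below, w.h.p.
$$\|(\hat L-L)_{TT}\|\le\kappa/32.\tag{8}$$
By Lemma 1 with $p=2$ and $t=2\ln s$, w.h.p.
$$|\hat L(j,S)-L(j,S)|\le\kappa/3\quad(j\in T),\qquad|\hat L(j,U)-L(j,U)|\le\kappa/3\quad(j\in S).\tag{9}$$
If $n\ge C_0n_{\mathbf V}$, the choice $t=2\ln Q\le2s$ extends the first bound to all $Q$ variables. In that case, (2) shows that $\hat S=S$ implies $\hat{\mathbf V}=\mathbf V$. It remains to prove that $\hat S=S$.

We claim that w.h.p., for all $k$ and all $j\in T$,
$$|\hat d_{kj}-d_{kj}|\le\eta,\qquad|\hat\Gamma^{(1)}_{jj}-\Gamma_{jj}|\le\eta,\qquad|(\hat w_{k,S}\Gamma-d_k)_j|\le\eta.\tag{10}$$
The first two errors are uniformly $O_P(\sqrt{\ln s/N})$. For the third, fix $k$ and put, for $i\in S$,
$$\phi_i=(\hat d_{ki}-w_{ki}\hat\Gamma^{(1)}_{ii})/\Gamma_{ii},\qquad\psi_i=\hat\Gamma^{(1)}_{ii}/\Gamma_{ii}-1 .$$
Then $\hat w_{ki}-w_{ki}=\phi_i-\phi_i\psi_i/(1+\psi_i)$.

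The $\phi_i$ are independent because the mixture is diagonal. They are centered, with subexponential norm at most $C/\sqrt N$. Bernstein's inequality therefore gives, w.h.p.,
$$\max_{j\in T}\Big|\sum_{i\in S}\phi_i\Gamma_{ij}\Big|\le C\ln s/\sqrt N\to0 .$$
Moreover $\mathbb E\sum_i\phi_i^2\psi_i^2\le Cs/N^2\le C/\ln s$, and w.h.p. all $|\psi_i|\le1/2$. So the vector of remainders tends to zero in Euclidean norm, in probability. With (3), this proves (10).

Next let $F_j=\sum_{i\in T\setminus\{j\}}\Gamma_{ij}^4$. Apply Lemma 1 with $p=4$ and $t=2\ln s$, and use $\|\cdot\|_6\le\|\cdot\|_4$. W.h.p., for all $j\in T$,
$$|\hat F_j-F_j|\le C\sqrt{\frac{\ln s}N}\Big(F_j^{3/4}+\frac{\sqrt s}{N^{3/2}}\Big)\le\frac{F_j}2+\frac{C\sqrt{s\ln s}}{N^2}\le\frac{F_j}2+\frac{\lambda^2}4.$$
The second inequality is Young's inequality, and the third holds for large $C_0$.

For $j\in S$, (A4) gives $F_j\le\Lambda^4b^2$. This is at most $\lambda^2/4$ because $n\ge C_0b^2s\ln s$. Also $\max_k|d_{kj}|\in[1/(2\Lambda),\Lambda]$ on $S$. Together with (9) and (10), these facts give
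$$S\subseteq T',\qquad S\in\mathcal F,\qquad\text{and, for }j\in T',\quad F_j\le4\lambda^2,\quad c\le\max_k|\hat w_{kj}|\le C.\tag{11}$$

From now on, we condition on everything except the sample defining $\hat\Gamma=\hat\Gamma^{(5)}$, and assume (8)–(11). All vectors and matrices are restricted to $T'$. By (11), the rows of $L$ have norm at most $2\lambda$.

**Step 3: The candidates are few.** The candidates resemble maximal independent sets of a weighted graph. That graphs of large degree have few such sets is an idea from the container method (Kleitman and Winston, 1982). We prove a version for Gaussian width.

Let $A,A'\in\mathcal F$ and $v=\mathbf 1_A-\mathbf 1_{A'}$. By (4), $v_j(v\hat L)_j\le-\kappa/3$ whenever $v_j\ne0$. With (8), this gives
$$-vLv'\ge\tfrac\kappa4\|v\|^2,\qquad\text{hence}\qquad\|vL\|\ge\tfrac\kappa4\|v\|.\tag{12}$$
Put $v_A=\mathbf 1_A-\mathbf 1_S$. For each integer $t\ge1$, define
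$$\mathcal F_t=\{A\in\mathcal F:\|v_A\|^2=t\},\qquad\omega_t=\lambda t\sqrt{\ln s}=\eta t\sqrt{N/s}.$$
If $A\in\mathcal F_t$, then $\kappa t/4\le|v_ALv_A'|\le2\lambda t^{3/2}$. Consequently,
$$\sqrt{t\ln s}\le C\omega_t\quad\text{whenever }\mathcal F_t\ne\emptyset.\tag{13}$$

Let $\xi$ be a centered Gaussian vector with variance matrix at most $CI$, and let $g$ be standard Gaussian. By (12), the increments of $A\mapsto\langle\xi,v_A\rangle$ are dominated in $L^2$ by those of $A\mapsto C\langle gL,v_A\rangle$. The Sudakov–Fernique inequality yields
$$\mathbb E\max_{A\in\mathcal F_t}\langle\xi,v_A\rangle\le Ct\,\mathbb E\|gL\|_\infty\le C\omega_t.\tag{14}$$
By Gaussian concentration and (13), the maximum itself is at most $C\omega_t$ with probability at least $1-s^{-2}$. There are at most $Cs$ values of $t$, so w.h.p. this holds for all of them.

**Step 4: Comparison of the criterion values.** Let $A\in\mathcal F_t$, and put $v_k=\hat w_k\circ v_A$ and $\theta_k=\hat w_{k,S}$. Then
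$$\operatorname{crit}(A)-\operatorname{crit}(S)=\sum_{k=2}^K\Big\{2\langle v_k,\hat d_k-\theta_k\hat\Gamma\rangle-v_k\hat\Gamma v_k'\Big\}.\tag{15}$$
Write $\hat\Gamma=G'G/N$, where $G=G_0\Gamma^{1/2}$ and $G_0$ is standard Gaussian.

For the linear term, note that $\theta_k\ne0$ almost surely and $\|\theta_k\|\le C\sqrt s$. Regressing the columns of $G$ on $G\theta_k'$ gives
$$\theta_k\hat\Gamma=\alpha_k\theta_k\Gamma+\sqrt{\alpha_k\,\theta_k\Gamma\theta_k'/N}\ \xi_k .$$
Here $N\alpha_k$ is chi-squared with $N$ degrees of freedom, and $\xi_k$ is centered Gaussian with variance matrix at most $\Gamma$.

W.h.p. $|\alpha_k-1|\le\eta$. Since $|\hat d_{kj}|\le2\Lambda$ on $T'$, (10) then gives $\|\hat d_k-\alpha_k\theta_k\Gamma\|_\infty\le C\eta$. Apply Step 3 to $\xi=-\hat w_k\circ\xi_k$. W.h.p., for all $t$ and all $A\in\mathcal F_t$,
$$\langle v_k,\hat d_k-\theta_k\hat\Gamma\rangle\le C\eta t+C\sqrt{s/N}\,\omega_t\le C\eta t.$$

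For the quadratic term, consider the set $\{v_k\Gamma^{1/2}:A\in\mathcal F_t\}$. Its radius is at most $C\sqrt t$. Its Gaussian width is at most $C\omega_t$, by (14) with $\xi=\hat w_k\circ(g\Gamma^{1/2})$. Use the matrix deviation inequality at level $s^{-2}$, together with (13) and a union bound over $t$. W.h.p., for all $t$ and all $A\in\mathcal F_t$,
$$(v_k\hat\Gamma v_k')^{1/2}\ge(v_k\Gamma v_k')^{1/2}-C\omega_t/\sqrt N\ge(v_k\Gamma v_k')^{1/2}-C\eta\sqrt t,$$
where we used $t\le Cs$. Hence $v_k\hat\Gamma v_k'\ge\frac12v_k\Gamma v_k'-C\eta^2t$. By (11), $\sum_kv_k\Gamma v_k'\ge ct$.

Thus (15) is at most $(C\eta-c)t$. For small $\eta$, this is negative for every candidate $A\ne S$. Since $S\in\mathcal F$, we obtain $\hat S=S$. ∎

**Lemma 1.** *Fix an index $j$ and a set $A\not\ni j$ with $|A|\le Cs$, and put $g=(\Gamma_{ij})_{i\in A}$. Let $p\in\{2,4\}$, $r=2p-2$ and $1\le t\le N$. With probability at least $1-Ce^{-t}$,*
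$$\Big|\sum_{i\in A}\prod_{l=1}^p\hat\Gamma^{(l)}_{ij}-\sum_{i\in A}g_i^p\Big|\le C\sqrt{\frac tN}\Big(\|g\|_r+\frac{s^{1/r}+\sqrt t}{\sqrt N}\Big)^{p-1}.$$

*Proof.* Let $\hat g^{(l)}=(\hat\Gamma^{(l)}_{ij})_{i\in A}$. For a fixed vector $v$, the quantity $\langle\hat g^{(l)}-g,v\rangle$ is an average of $N$ independent centered products of two Gaussian variables. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|\langle\hat g^{(l)}-g,v\rangle|\le C\|v\|\sqrt{t/N}.\tag{16}$$

Given the $j$th coordinates of its sample, $\hat g^{(l)}$ is Gaussian. Its mean is $(\hat\Gamma^{(l)}_{jj}/\Gamma_{jj})g$, and its variance matrix is at most $\Lambda\hat\Gamma^{(l)}_{jj}I/N$. Moreover $\hat\Gamma^{(l)}_{jj}\le C$, except with probability $e^{-N}$. Since $\|\cdot\|_r$ is 1-Lipschitz, Gaussian concentration gives, with probability at least $1-Ce^{-t}$,
$$\|\hat g^{(l)}\|_r\le C\big\{\|g\|_r+(s^{1/r}+\sqrt t)/\sqrt N\big\}.$$

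The difference in the statement equals $\sum_{l=1}^p\langle\hat g^{(l)}-g,v^{(l)}\rangle$, where $v^{(l)}_i=g_i^{l-1}\prod_{l<l'\le p}\hat g_i^{(l')}$. The vector $v^{(l)}$ is independent of $\hat g^{(l)}$. By Hölder's inequality, its Euclidean norm is at most the product of the $\ell_r$ norms of its $p-1$ factors. We conclude with (16). ∎

**Lemma 2.** *Let $T$ be fixed with $|T|\le Cs$, and assume $\sqrt{s\ln s}\le N\le s^3$. Then w.h.p.*
$$\|(\hat L-L)_{TT}\|\le C\Big(\frac{\sqrt{s\ln s}}N+\frac{\ln s}{\sqrt N}+\frac1{s^2}\Big).$$

*Proof.* We follow the approach of Chen et al. (2012) to masked covariance estimation, here with a random mask. Restrict all matrices to $T$. Removing the diagonal at most doubles the operator norm, so it suffices to bound
$$\hat\Gamma^{(1)}\circ\hat\Gamma^{(2)}-\Gamma\circ\Gamma=(\hat\Gamma^{(1)}-\Gamma)\circ\hat\Gamma^{(2)}+(\hat\Gamma^{(2)}-\Gamma)\circ\Gamma.\tag{17}$$

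Let $x\sim\mathcal N(0,\Gamma)$ and $D_x=\operatorname{diag}(x)$. Let $M$ be a fixed positive semidefinite matrix with diagonal entries at most $2\Lambda$. Suppose that $Z=D_xMD_x$ satisfies $P(\|Z\|>B)\le s^{-6}$. We claim that, with probability at least $1-C/s$,
$$\|(\hat\Gamma^{(l)}-\Gamma)\circ M\|\le C\Big(\sqrt{\frac{B\ln s}N}+\frac{B\ln s}N+\frac1{s^2}\Big).\tag{18}$$
Indeed, $\hat\Gamma^{(l)}\circ M$ is an average of $N$ independent copies of $Z\succeq0$. By the Schur product theorem, $\mathbb EZ=\Gamma\circ M\preceq2\Lambda^2I$.

Put $\tilde Z=Z\mathbf 1_{\|Z\|\le B}$. This truncation changes none of the $N$ copies, except with probability $s^{-3}$. It changes the mean by at most $\{\mathbb E(\operatorname{tr}Z)^2\}^{1/2}s^{-3}\le Cs^{-2}$ in norm. Finally, $\|\tilde Z-\mathbb E\tilde Z\|\le B$ and $\mathbb E\tilde Z^2\preceq2\Lambda^2BI$. The matrix Bernstein inequality gives (18).

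For $M=\Gamma$, we can take $B=C\ln s$, because $\|Z\|\le\Lambda\|x\|_\infty^2$.

Now let $M=\hat\Gamma^{(2)}=Y'Y/N$, so that $\|Z\|=\|YD_x\|^2/N$. Given $x$, the rows of $YD_x$ are independent $\mathcal N(0,\Delta)$ vectors, with $\Delta=D_x\Gamma D_x$. Chevet's inequality (see Vershynin, 2018) gives
$$\mathbb E\big(\|YD_x\|\mid x\big)\le C\big(\sqrt{N\|\Delta\|}+\sqrt{\operatorname{tr}\Delta}\big).$$
By Gaussian concentration, $\|YD_x\|$ exceeds its conditional mean by more than $\sqrt{N\|\Delta\|}$ with probability at most $e^{-N/2}$. Also $\|\Delta\|\le C\ln s$ and $\operatorname{tr}\Delta\le Cs$, except with probability $s^{-9}$.

Thus $B=C(\ln s+s/N)$ satisfies $P(\|Z\|>B)\le s^{-8}$, jointly in $(x,Y)$. By Markov's inequality, w.h.p. $P(\|Z\|>B\mid Y)\le s^{-6}$. W.h.p. the diagonal entries of $M$ are also at most $2\Lambda$. So (18) applies to both terms of (17), conditionally on $Y$ for the first. Since $B\ln s/N\le C$, the stated bound follows. ∎
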